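\documentclass[pra,aps,onecolumn,amssymb,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{algorithm,algpseudocode}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{A single greedy quantum search for learning Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Restricted Boltzmann Machine (RBM) explains correlations among visible variables through a layer of hidden ones, and structure learning asks which visible nodes are two-hop neighbors. Zhao, Agrawal and Rebentrost showed that, for ferromagnetic and for locally consistent RBMs with $n$ visible nodes, a quantum computer finds the neighbors of a node in time $\widetilde{\mathcal O}(\sqrt n)$ from $\Ord{\log n}$ samples. Their proof uses two algorithms and imports a separate classical learning theorem for each. We give a short proof with one algorithm and neither of these theorems. Whatever the external fields are, conditioning a missing neighbor to be $+1$ raises the mean of the target spin by a fixed amount, and this mean cannot exceed $1$. Conditional covariances and entropy are therefore unnecessary. Our sample and time bounds are at least as good as the original ones for both classes.
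\end{abstract}

\maketitle

\section{Introduction}

A graphical model records which random variables depend directly on which others. When all variables are observed, there are efficient ways to recover the graph from samples \cite{chowliu,bresler}. Hidden variables make this harder, because summing them out creates interactions of high order.

In a Restricted Boltzmann Machine (RBM), every edge joins a visible node to a hidden node. Here the object to be recovered is the two-hop neighborhood of each visible node, the set of visible nodes on which it depends directly.

Bresler, Koehler and Moitra \cite{bkm} solved this problem for ferromagnetic RBMs. Their algorithm greedily maximizes the \emph{influence} of a set, which is the mean of the target spin given that all spins in the set are $+1$. The analysis rests on submodularity, a consequence of the Griffiths--Hurst--Sherman (GHS) inequality \cite{ghs} that requires external fields of one sign. For locally consistent RBMs, whose fields are arbitrary, Goel \cite{goel} turned to a different statistic, the average conditional covariance. That proof bounds covariances from below by a series expansion and counts the greedy rounds by an entropy argument in the style of Ref.~\cite{bresler}.

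Both algorithms spend most of their time on maximizations over the $n$ visible nodes, a task with a quadratic quantum speedup \cite{dh}. Zhao, Agrawal and Rebentrost \cite{zar} built a quantum circuit for each of the two statistics. Together with the main theorems of Refs.~\cite{bkm,goel}, this gave the following result.

\begin{theorem}[Informal version of Theorems \ref{thm:lc} and \ref{thm:ferro}]\label{thm:informal}
For a ferromagnetic or locally consistent RBM with $n$ visible nodes and fixed non-degeneracy parameters, a quantum algorithm finds the two-hop neighborhood of a given visible node, with high probability, from $\Ord{\log n}$ samples in time $\widetilde{\mathcal O}(\sqrt n)$.
\end{theorem}

In this paper we give a simpler proof of this theorem, including its quantitative forms, Theorems 4 and 6 of Ref.~\cite{zar}. The new point is that influence maximization succeeds for arbitrary fields, even without submodularity. As long as a neighbor is missing, each round raises the influence by a fixed amount, so the influence itself bounds the number of rounds. This removes the second algorithm and its circuit, the estimates for conditional covariances, and the entropy argument. Submodularity is needed only for the better constants of the ferromagnetic case, and we prove it directly. The only results we quote are quantum minimum finding, Hoeffding's inequality and the convergence of finite Markov chains.

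Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lc} treats locally consistent RBMs, which already proves Theorem~\ref{thm:informal} for both classes. Section~\ref{sec:ferro} gives the sharper ferromagnetic bounds.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $S+v=S\cup\{v\}$, $S-v=S\setminus\{v\}$ and $\sigma(t)=1/(1+e^{-t})$. The all-ones vector is $\one$, and vectors are compared coordinatewise. Logarithms are natural, and $\delta\in(0,1)$ is the allowed failure probability.

\textbf{Restricted Boltzmann Machines.}
The RBM $(J,f,g)$ is the distribution of visible spins $X\in\{\pm1\}^n$ and hidden spins $Y\in\{\pm1\}^m$ given by
\begin{equation}
P(X=x,Y=y)\propto\exp\left(x^{\mathsf T}Jy+f^{\mathsf T}x+g^{\mathsf T}y\right).
\end{equation}

\begin{defn}[Two-hop neighborhood]\label{def:nbhd}
For $u\in[n]$, let $\mathcal N_2(u)$ be the smallest $S\subseteq[n]-u$ such that, given $X_S$, the spin $X_u$ is independent of each visible spin outside $S+u$. The two-hop degree is $d_2=\max_u|\mathcal N_2(u)|$.
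\end{defn}

\begin{defn}[Non-degeneracy]
For $\alpha,\beta>0$, an RBM is $(\alpha,\beta)$-non-degenerate if every nonzero $J_{ij}$ has $|J_{ij}|\ge\alpha$, and all the sums $|f_i|+\sum_j|J_{ij}|$ and $|g_j|+\sum_i|J_{ij}|$ are at most $\beta$.
\end{defn}

All RBMs below are $(\alpha,\beta)$-non-degenerate. We assume $d_2\ge1$, since otherwise every neighborhood is empty. Then $n\ge2$ and $\alpha\le\beta$. Put
\begin{equation}
q=\sigma(-2\beta)=\tfrac12(1-\tanh\beta),\qquad
\eta=\alpha^2\sigma(-2\beta)(1-\tanh\beta)^2=4\alpha^2q^3 .
\end{equation}
This $\eta$ is the threshold used in Refs.~\cite{bkm,zar}. From $\frac12e^{-2\beta}\le q\le\frac12e^{-\beta}$ and $\beta e^{-\beta}\le1/e$ we get
\begin{equation}\label{eq:eta}
\tfrac12\alpha^2e^{-6\beta}\le\eta\le\tfrac12e^{-2}.
\end{equation}

\textbf{Computational model and quantum data input.}
The model is that of Ref.~\cite{zar}. An arithmetic operation takes constant time. The input consists of independent samples $x^1,\dots,x^M$ of $X$, and for each $i\in[M]$ the query $\ket v\ket{\bar0}\mapsto\ket v\ket{x^i_v}$ takes constant time.

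\textbf{Quantum minimum finding.}
We use the algorithm of D\"urr and H{\o}yer to find maxima, with ties broken by index.

\begin{theorem}[Ref.~\cite{dh}]\label{thm:dh}
Let a reversible circuit compute a real function on a set of at most $n$ indices, and let $0<\rho\le1/2$. A maximizer can be found with probability at least $1-\rho$ using $\Ord{\sqrt n\log(1/\rho)}$ calls to the circuit and its inverse, and $\Ord{\log n}$ further operations per call.
\end{theorem}

\textbf{Hoeffding's inequality.}
The average of $r$ independent copies of a $\pm1$ random variable differs from its mean by $\epsilon$ or more with probability at most $2e^{-r\epsilon^2/2}$ \cite{hoeffding}.

\section{Structure learning for locally consistent RBMs}\label{sec:lc}

We first show that the influence detects every missing neighbor. We then describe the greedy algorithm and its cost, and deduce the main result.

\begin{defn}[Locally consistent RBMs]
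An RBM is locally consistent if no column of $J$ has both a positive and a negative entry. The fields $f,g$ may have any signs.
\end{defn}

Replacing $Y_j$ by $-Y_j$ negates $g_j$ and column $j$ of $J$, and preserves the law of $X$. As in Ref.~\cite{goel}, we may therefore assume $J\ge0$. Fix a visible node $u$, let $V=[n]-u$, and let $N$ be the set of nodes in $V$ that share a hidden neighbor with $u$. Write $P_S$ and $\E_S$ for probability and expectation given $X_S=\one$.

\begin{defn}[Influence \cite{bkm}]
The influence of $S\subseteq V$ is $I(S)=\E_S[X_u]$. The empirical influence $\widehat I(S)$ is the average of $x^i_u$ over the samples with $x^i_S=\one$, or $0$ if there are none.
\end{defn}

\textbf{Influence of a neighbor.}
For non-negative fields, the gap in part (c) below is due to Ref.~\cite{bkm}, whose proof uses submodularity. For arbitrary fields, a smaller gap could be read off from the covariance bound of Ref.~\cite{goel}. We obtain it instead from Holley's monotone coupling \cite{holley}.

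\begin{lemma}\label{lem:gap}
Let $J\ge0$, with arbitrary fields. Then $N=\mathcal N_2(u)$, and for every $S\subseteq V$:
\begin{itemize}
\item[(a)] $P(X_S=\one)\ge q^{|S|}$;
\item[(b)] if $N\subseteq S$, then $I(S)=I(N)$;
\item[(c)] if $w\in N\setminus S$, then $I(S+w)\ge I(S)+2\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Summing out $Y$ gives $P(X=x)\propto e^{\Phi(x)}$, where $\Phi(x)=f^{\mathsf T}x+\sum_j\log\cosh h_j$ and $h_j=g_j+\sum_iJ_{ij}x_i$. On the solid cube $[-1,1]^n$ we have $|h_j|\le\beta$ and
\[
|\partial_i\Phi|=\Big|f_i+\sum_jJ_{ij}\tanh h_j\Big|\le\beta,\qquad
\partial_i\partial_v\Phi=\sum_jJ_{ij}J_{vj}\sech^2h_j\ge0 .
\]
The mean of $X_i$ given all other visible spins is
\begin{equation}\label{eq:F}
F_i(x)=\tanh\Big(\frac12\int_{-1}^1\partial_i\Phi\,dx_i\Big).
\end{equation}
Thus $F_i$ is non-decreasing in $x$, and $|F_i|\le\tanh\beta$. In particular, each value of $X_i$ has probability at least $q$ under any conditioning on other visible spins, which gives (a). The function $F_u$ depends only on $x_N$, and $I(S)=\E_S[F_u(X)]$, which gives (b).

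Let $w\in N\setminus S$. On $[-\beta,\beta]$ we have $\tanh'=\sech^2\ge1-\tanh\beta=2q$, so $\partial_u\partial_w\Phi\ge2\alpha^2q$. Changing $x_w$ from $-1$ to $+1$ therefore raises the argument of $\tanh$ in $F_u$ by at least $4\alpha^2q$, and raises $F_u$ by at least $8\alpha^2q^2$.

Now run two Gibbs samplers $W,W'\in\{\pm1\}^n$ from $\one$, with $S$ frozen in $W$ and $S+w$ frozen in $W'$. In each step, draw one uniform $i\in[n]$ and one uniform $U\in[-1,1]$. A chain in which $i$ is not frozen sets spin $i$ to $+1$ if $U\le F_i$ at its current state, and to $-1$ otherwise. Since $F_i$ is non-decreasing, $W\le W'$ at all times. Hence $F_u(W')-F_u(W)$ is always non-negative, and is at least $8\alpha^2q^2$ when $W_w=-1$. The chains are irreducible and aperiodic, so they converge to their stationary laws, which are those of $X$ under $P_S$ and $P_{S+w}$. Taking expectations and passing to the limit,
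\[
I(S+w)-I(S)\ge8\alpha^2q^2\,P_S(X_w=-1)\ge8\alpha^2q^3=2\eta .
\]

Finally, $N$ has the independence property of Definition~\ref{def:nbhd} because $F_u$ depends only on $x_N$. By (c), every set with that property contains $N$. So $N=\mathcal N_2(u)$.
\end{proof}

\textbf{Quantum greedy algorithm.}
Algorithm~\ref{alg} is the ferromagnetic algorithm of Ref.~\cite{bkm} in the quantum form of Ref.~\cite{zar}. We leave the number of rounds as a parameter and use it for both classes.

\begin{algorithm}
\caption{\textsc{QuantumGreedyNbhd}$(u,K)$}\label{alg}
\begin{algorithmic}[1]
\Require Node $u$, number of rounds $K\ge2$, parameters $\eta,\delta$, quantum access to $M$ samples.
\State $S_0\gets\varnothing$.
\For{$t=0,\dots,K-1$}
\State Find $v\in V$ maximizing $\widehat I(S_t+v)$, by Theorem~\ref{thm:dh} with $\rho=\delta/(2K)$.
\State $S_{t+1}\gets S_t+v$.
\EndFor
\Ensure $\{v\in S_K:\widehat I(S_K)-\widehat I(S_K-v)\ge\eta\}$.
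\end{algorithmic}
\end{algorithm}

Call a run \emph{$\epsilon$-good} if all $K$ searches return a maximizer and $|\widehat I(S)-I(S)|<\epsilon$ for all $S\subseteq V$ with $|S|\le K$.

\begin{lemma}\label{lem:good}
Let $\epsilon,p\in(0,1]$, and suppose $P(X_S=\one)\ge p^{|S|}$ for all $S\subseteq V$. If $M\ge3\epsilon^{-2}p^{-K}\log(4n^K/\delta)$, then a run of Algorithm~\ref{alg} is $\epsilon$-good with probability at least $1-\delta$, and takes time
\begin{equation}\label{eq:time}
\Ord{MK^2+MK\sqrt n\log(K/\delta)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\le K$. The number $r$ of samples with $x^i_S=\one$ is binomial, with success probability $\pi\ge p^K$. Given which samples these are, their spins at $u$ are independent with mean $I(S)$. By Hoeffding's inequality and $1-e^{-\epsilon^2/2}\ge\epsilon^2/3$,
\[
\Pr\big[|\widehat I(S)-I(S)|\ge\epsilon\big]\le2\,\E\, e^{-r\epsilon^2/2}
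\le2\left(1-\pi\epsilon^2/3\right)^M\le\frac{\delta}{2n^K}.
\]
There are at most $n^K$ such sets, and the searches fail with total probability at most $\delta/2$.

In round $t$, list the samples with $x^i_{S_t}=\one$ and their values $x^i_u$ classically, in time $\Ord{MK}$. The circuit for $v\mapsto\widehat I(S_t+v)$ passes once through this list. It queries $x^i_v$, adds $x^i_u$ to one counter and $1$ to another if the answer is $+1$, and undoes the query. It then writes down the ratio of the counters, with $0/0=0$, and uncomputes them. This takes $\Ord M$ operations. Since $M\ge\log n$, each search costs $\Ord{M\sqrt n\log(K/\delta)}$. The output step evaluates at most $K+1$ empirical influences, in time $\Ord{MK}$ each.
\end{proof}

In an $\epsilon$-good run, the greedy choice satisfies
\begin{equation}\label{eq:step}
I(S_{t+1})>I(S_t+w)-2\epsilon\qquad\text{for all }w\in V .
\end{equation}
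If moreover $\epsilon\le\eta/2$, then
\begin{equation}\label{eq:prune}
N\subseteq S_K\quad\Longrightarrow\quad\text{the output is }\mathcal N_2(u).
\end{equation}
Indeed, by Lemma~\ref{lem:gap} the difference $I(S_K)-I(S_K-v)$ is then at least $2\eta$ for $v\in N$ and is zero for $v\notin N$, and it is estimated with error less than $\eta$.

\textbf{Main result.}
It remains to choose $K$ so that no neighbor is missed.

\begin{theorem}\label{thm:lc}
For a locally consistent RBM and any visible node $u$, let $K=\lceil2/\eta\rceil$ and
\begin{equation}\label{eq:Mlc}
M\ge12\,\eta^{-2}q^{-K}\log(4n^K/\delta).
\end{equation}
Then Algorithm~\ref{alg} outputs $\mathcal N_2(u)$ with probability at least $1-\delta$, within the time in Eq.~\eqref{eq:time}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap}(a), we can apply Lemma~\ref{lem:good} with $p=q$ and $\epsilon=\eta/2$. Suppose that in an $\epsilon$-good run some $w\in N$ lies outside $S_K$. By Eq.~\eqref{eq:step} and Lemma~\ref{lem:gap}(c), every round has
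\[
I(S_{t+1})>I(S_t+w)-\eta\ge I(S_t)+\eta .
\]
Then $I(S_K)-I(S_0)>K\eta\ge2$, which is impossible since $|I|\le1$. So $N\subseteq S_K$, and Eq.~\eqref{eq:prune} applies.
\end{proof}

With $\tau=\alpha^2e^{-12\beta}$, $T^*=8/\tau^2$ and $\gamma=\frac12e^{-2\beta}$, Theorem 6 of Ref.~\cite{zar} asks for a number of samples of order
\begin{equation}\label{eq:oldlc}
\big(\log(1/\delta)+T^*\log n\big)\,\frac{2^{2T^*}}{\tau^2\gamma^{2T^*}},
\end{equation}
and its run time is Eq.~\eqref{eq:time} with $T^*$ in place of $K$. Theorem~\ref{thm:lc} implies it, because $K\le T^*$ and the right side of Eq.~\eqref{eq:Mlc} is at most Eq.~\eqref{eq:oldlc}. The arithmetic is in Appendix~\ref{app:details}.

\section{Structure learning for ferromagnetic RBMs}\label{sec:ferro}

When the fields are non-negative as well, the same algorithm can stop much earlier.

\begin{defn}[Ferromagnetic RBMs]
An RBM is ferromagnetic if all entries of $J$, $f$ and $g$ are non-negative.
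\end{defn}

\begin{lemma}\label{lem:ferro}
In a ferromagnetic RBM, all $S,A,B\subseteq V$ satisfy
\[
P(X_S=\one)\ge2^{-|S|},\qquad I(A\cup B)+I(A\cap B)\le I(A)+I(B).
\]
\end{lemma}

Both facts are known. The first follows from Griffiths' inequality \cite{griffiths}. The second is submodularity, which Ref.~\cite{bkm} derives by integrating the GHS inequality up to infinite fields; see also Lynn and Lee \cite{lynnlee}. Appendix~\ref{app:ferro} proves the two together, directly for the conditioned measures.

\textbf{Main result.}
We combine Lemma~\ref{lem:ferro} with the standard greedy recursion \cite{nwf}, as Ref.~\cite{bkm} does.

\begin{theorem}\label{thm:ferro}
For a ferromagnetic RBM and any visible node $u$, let $k=d_2\log(4/\eta)$, $K=\lceil k\rceil$ and
\begin{equation}\label{eq:Mferro}
M\ge12\,(d_2/\eta)^2\,2^{K}\log(4n^K/\delta).
\end{equation}
Then Algorithm~\ref{alg} outputs $\mathcal N_2(u)$ with probability at least $1-\delta$, in time $\Ord{Mk^2+Mk\sqrt n\log(k/\delta)}$.
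\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:good} with $p=1/2$ and $\epsilon=\eta/(2d_2)$. Suppose that an $\epsilon$-good run has $N\not\subseteq S_K$, and let $G_t=I(N)-I(S_t)$. Add the missing neighbors to $S_t$ one at a time. By Lemma~\ref{lem:gap}(b,c) and submodularity,
\[
2\eta\le G_t\le\sum_{w\in N\setminus S_t}\big(I(S_t+w)-I(S_t)\big)\qquad(0\le t\le K).
\]
Some term of the sum is at least $G_t/d_2$, so Eq.~\eqref{eq:step} gives $G_{t+1}-\eta\le(1-1/d_2)(G_t-\eta)$ for $t<K$. Since $G_0\le2$, we get $G_K\le\eta+2e^{-K/d_2}\le3\eta/2$, contradicting $G_K\ge2\eta$. So $N\subseteq S_K$, and Eq.~\eqref{eq:prune} applies.
\end{proof}

Theorem 4 of Ref.~\cite{zar} has the same conclusion under the hypothesis
\begin{equation}\label{eq:oldferro}
M\ge2^{2k+3}(d_2/\eta)^2\big(\log n+k\log(en/k)\big)\log(8/\delta).
\end{equation}
The term $k\log(en/k)$ counts subsets of $[n]$ of size at most $k$ and presupposes $k\le n$; for large $k/n$ the right side would be negative. Appendix~\ref{app:details} checks that Eq.~\eqref{eq:oldferro} implies Eq.~\eqref{eq:Mferro}. Theorem~\ref{thm:ferro} itself needs no relation between $k$ and $n$.

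\section{Discussion and conclusion}

We have derived both learning theorems of Ref.~\cite{zar} from one algorithm. The $\widetilde{\mathcal O}(\sqrt n)$ bound for both classes uses nothing about the RBM beyond Lemma~\ref{lem:gap}. The signs of the fields affect only the number of rounds and the probability of the event being conditioned on. Running the algorithm at every node, with $\delta/n$ in place of $\delta$, recovers the whole two-hop graph in time $\widetilde{\mathcal O}(n^{3/2})$.

The shorter argument also improves the constants. For locally consistent RBMs, the number of rounds falls from $8\alpha^{-4}e^{24\beta}$ to at most $\lceil4\alpha^{-2}e^{6\beta}\rceil$, although Eq.~\eqref{eq:Mlc} is still doubly exponential in $\beta$. For ferromagnetic RBMs, the factor $2^{2k}$ in the sample bound becomes $2^k$. If each quantum search is replaced by a scan of $V$, the same proofs give classical algorithms with these sample bounds and run time $\Ord{MK^2+MKn}$.

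\appendix

\section{Proof for ferromagnetic RBMs}\label{app:ferro}

We prove Lemma~\ref{lem:ferro} with the four-copy rotation of Ellis and Monroe \cite{em}, applied to four differently conditioned copies.

\begin{proof}
Draw independent configurations $z^1,z^2,z^3,z^4$ of all $n+m$ spins from $P_{A\cup B}$, $P_{A\cap B}$, $P_A$ and $P_B$, in this order. At each node $s$, visible or hidden, put
\[
\xi_s=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&-1&-1&1\\-1&-1&1&1\end{pmatrix}
\begin{pmatrix}z^1_s\\z^2_s\\z^3_s\\z^4_s\end{pmatrix}.
\]
With $e_1,\dots,e_4$ the standard basis, the set $\Omega_s$ of values allowed by the conditioning is as follows.
\[
\begin{array}{l|l|l}
\text{node} & \text{axis vectors} & \text{sign vectors}\\ \hline
s\in A\cap B & 2e_1 & \text{none}\\
s\in A\setminus B & 2e_1,\ 2e_2 & (1,1,1,1),\ (1,1,-1,-1)\\
s\in B\setminus A & 2e_1,\ 2e_3 & (1,1,1,1),\ (1,-1,1,-1)\\
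\text{any other }s & \pm2e_1,\dots,\pm2e_4 & \text{the eight with an even number of minus signs}
\end{array}
\]
Every monomial in the four coordinates has a non-negative sum over $\Omega_s$. Indeed, a single vector $2e_l$ or a pair $\pm2e_l$ contributes a non-negative amount. The sign vectors of a row form a group under coordinatewise multiplication, and the monomial is a character of this group, so they contribute either zero or the order of the group.

The matrix above is orthogonal. Hence the joint law of the $\xi_s$ on $\prod_s\Omega_s$ is proportional to
\[
\exp\Big(\sum_{i,j}J_{ij}\,\xi_i\cdot\xi_j+2\sum_if_i\,\xi_{i,1}+2\sum_jg_j\,\xi_{j,1}\Big),
\]
where $i$ runs over visible nodes and $j$ over hidden nodes. This is a power series with non-negative coefficients. Multiply it by any coordinate $\xi_{v,l}$ and sum over $\prod_s\Omega_s$. The sum of each monomial factors over the nodes, so $\E[\xi_{v,l}]\ge0$.

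Submodularity follows because $2\E[\xi_{u,4}]=I(A)+I(B)-I(A\cup B)-I(A\cap B)$. Taking $A=B=S$ gives $2\E_S[X_v]=\E[\xi_{v,1}]\ge0$. So $P_S(X_v=1)\ge1/2$ for all $S$ and $v$, and the chain rule gives $P(X_S=\one)\ge2^{-|S|}$.
\end{proof}

\section{Details of the comparison with earlier bounds}\label{app:details}

\subsection{Locally consistent RBMs}

Equation~\eqref{eq:eta} gives $\tau\le2\eta<1$, so $K\le4/\tau+1\le T^*$ and $T^*\ge8$. Also $q\ge\gamma$ and $\log4\le T^*\log n$. The right side of Eq.~\eqref{eq:Mlc} is therefore at most
\[
96\,\tau^{-2}\gamma^{-T^*}\big(\log(1/\delta)+T^*\log n\big).
\]
This is at most Eq.~\eqref{eq:oldlc}, since $96\le2^{2T^*}$ and $\gamma\le1$.

\subsection{Ferromagnetic RBMs}

Equation~\eqref{eq:eta} gives $k\ge\log(8e^2)>4$, so $3(k+1)\le2^k$ and $12K2^K\le24(k+1)2^k\le2^{2k+3}$. Both $K\log n$ and $\log(8/\delta)$ exceed $2$, so their sum is at most their product, and $\log(4n^K/\delta)\le K\log n\,\log(8/\delta)$. The right side of Eq.~\eqref{eq:Mferro} is therefore at most
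\[
2^{2k+3}(d_2/\eta)^2\log n\,\log(8/\delta).
\]
This is at most the right side of Eq.~\eqref{eq:oldferro} whenever $k\log(en/k)\ge0$, and in particular for $k\le n$.

\end{document}
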